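\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\CV}{\widehat{\mathrm{CV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wgeo}{\mathcal{W}_{\mathrm{geo}}}
\newcommand{\Wdec}{\mathcal{W}_{\mathrm{dec}}}
\newcommand{\Wall}{\mathcal{W}_{\mathrm{all}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Matching the Best Fold Weights in Hindsight\\ Under Arbitrary Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under drift, cross-validation can weight each fold by its age, and the best weights differ from one record to the next. Existing theory tunes the weights to an upper bound on the risk. We ask whether they can be tuned to the risk itself, and judge a rule by its regret over $T$ deployments against the best weights in hindsight. Against all weights that decay with age, the minimax regret is $T^{2/3}$, up to a logarithmic factor. The upper bound allows any drift and any fitting algorithms, provided the fold scores carry independent continuous noise. The lower bound holds with two configurations and under any H\"older condition on the drift. Both decay and noise are needed. Regret is linear in $T$ against unrestricted weights, and with exact fold scores it is linear even against geometric weights. In polynomial time the regret per deployment can be made to vanish, but a polynomial rate would give an efficient agnostic learner for majorities.
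\end{abstract}

\section{Introduction}\label{sec:intro}

A model that stays in service is selected again and again. Each period adds a validation fold, and each selection must decide how much the older folds still count.

\citet{baranovski2026} bounds the excess deployment risk of sliding-window cross-validation for any fold weights fixed in advance. In that paper's applications, with large batches, the best weights sit near the last fold on U.S.\ earnings and near equal weights on flight delays. The bound does not locate these optima. It depends on unknown drift constants, and its noise terms alone exceed the observed excess risk about 200-fold. The experiments therefore use another yardstick, the risk of the best decay rate in hindsight, averaged over deployments. The paper leaves open how to choose the weights, observes that minimizing its bound is not the same as minimizing the risk, and suggests scoring candidate weights on earlier deployments.

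We take the yardstick as the goal. We ask how close a data-driven rule can come to the actual risk of the best weights, with leading constant one and no model of the drift. The comparison class is every nonincreasing function of a fold's age. It contains equal weights, the last fold, every window, geometric and power-law decay, and all their mixtures. It has as many parameters as there are deployments, and the selected configuration is a discontinuous function of them, so it is not clear that the class can be matched at all. We prove four results about the regret over $T$ deployments.
\begin{enumerate}
    \item A layered backtest has regret $O((T\log T)^{2/3})$ against all decaying weights (Theorem~\ref{thm:upper}). It is told nothing about the drift or the noise level.
    \item Every rule has regret $\Omega(T^{2/3})$ on some path (Theorem~\ref{thm:lower}). This holds inside the H\"older model of \citet{baranovski2026}, for every choice of its constants.
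    \item Against geometric weights the minimax regret is $\sqrt{T}$, up to a logarithmic factor. Against unrestricted weights it is linear. Without validation noise it is linear for all three classes (Theorem~\ref{thm:classes}).
    \item A polynomial-time rule has regret $o(T)$ against all decaying weights. Under a standard cryptographic assumption, none has regret $T^{1-\zeta}$ for a constant $\zeta>0$ (Theorem~\ref{thm:compute}).
\end{enumerate}
The exponent $2/3$ measures how much decaying weights can overfit a record. Up to logarithms, $T^{1/3}$ bits of a decaying weight vector determine what it selects once the scores are noisy. That many bits can also be used to store the future.

Section~\ref{sec:setup} defines the regret, Section~\ref{sec:rule} describes the rule, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:future} lists what remains open. The appendix gives the notation and the full proofs. We report no experiments.

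\subsection{Related Work}\label{sec:related}

\paragraph{Tuning to a bound.}
\citet{mazzetto2023} and \citet{han2024} choose a window from the data and match the best drift-plus-noise bound over windows, up to constant and logarithmic factors. \citet{brock2026} bound the error of weighted training uniformly over classes of weights. These guarantees apply to a single deployment, whereas ours is an average over deployments. Their benchmark is a bound, which can stay large on a record where some weights select almost perfectly. Ours is the risk those weights attain.

\paragraph{Tuning online.}
Exponential weighting matches the best of finitely many rules \citep{cbl2006}, and \citet{wang2026} aggregate a finite set of memory lengths in this spirit. For a loss that is convex in a linear forecast, \citet{anava2013} compete with the best autoregressive coefficients. The loss of a selection is piecewise constant in the weights. Random perturbations make such losses learnable \citep{rakhlin2011, gupta2017, balcan2018}, with regret of order $\sqrt{pT}$ for $p$ parameters, up to logarithms. Our upper bound for geometric weights is an instance of that idea. For decaying weights $p=T$, and these bounds are trivial. We know of no earlier determination of the regret for this class.

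\paragraph{Tools.}
The upper bound combines the stratified sampling argument of \citet{makovoz1996} with chaining of exponential weights \citep{cbl1999, cbggg2017}. The lower bounds use Rudin--Shapiro sequences \citep{rudin1959} and, for exact scores, the bisection argument for thresholds \citep{littlestone1988}.

\section{Setup}\label{sec:setup}

\subsection{Repeated Deployment}

There are $J\geq 2$ configurations $\lambda\in\Lambda$ and deployment periods $t=1,\ldots,T$. Before period $t$, each configuration is fit on earlier data, by any algorithm and on any window, which gives a model $\hat f_{\lambda,t}$. Periods used only for the first fit precede period $1$.

\begin{description}
    \item[Assumption 1 (Sampling).] The observations of period $t$ are drawn i.i.d.\ from $P_t$, independently of the past, and $B$ of them are used for validation. The path $P_1,\ldots,P_T$ is fixed but arbitrary.
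    \item[Assumption 2 (Bounded Loss).] The loss $\ell$ takes values in $[0,1]$.
\end{description}

The deployment risk is $\mathcal{R}_t(\lambda)=\E_{P_t}[\ell(\hat f_{\lambda,t}(X),Y)]$, with the fit held fixed. The fold score $y_t(\lambda)\in[0,1]$ is the average loss of $\hat f_{\lambda,t}$ on the validation observations of period $t$, and its mean given the past is $\mathcal{R}_t(\lambda)$. This is the protocol of the applications in \citet{baranovski2026}, with one validation period per fold. One difference is that we score the deployed fit, not its population version. In our lower bounds the two coincide.

\subsection{Weights and Regret}

A weight vector is a nonzero $w\in[0,\infty)^T$, where $w_k$ is the weight on the fold of age $k$. At time $t$, weighted cross-validation computes
\[
\CV_t^{\,w}(\lambda)=\sum_{k=1}^{t-1}w_k\,y_{t-k}(\lambda),
\qquad
\lambda_t(w)=\arg\min_{\lambda\in\Lambda}\CV_t^{\,w}(\lambda),
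\]
with ties broken in a fixed order. The scale of $w$ does not affect the selection. Let $\Wall$ be the set of all weight vectors, and let
\[
\Wdec=\{w\in\Wall: w_1\geq w_2\geq\cdots\geq w_T\},
\qquad
\Wgeo=\{(1,\rho,\ldots,\rho^{T-1}):0\leq\rho\leq1\}.
\]
We write $\one_n$ for the window with weight one on ages $1,\ldots,n$ and zero on the rest.

A \emph{rule} chooses $\hat\lambda_t$ from the data before period $t$, possibly at random. Its regret against a class $\mathcal{W}$ is
\[
\Reg_T(\mathcal{W})=\E\sum_{t=1}^T\mathcal{R}_t(\hat\lambda_t)\;-\;\inf_{w\in\mathcal{W}}\E\sum_{t=1}^T\mathcal{R}_t(\lambda_t(w)).
\]
The benchmark weights may depend on the whole path, including its future. A replication study estimates this benchmark when it reports the best weights in hindsight. Both $\hat\lambda_t$ and $\lambda_t(w)$ are determined before period $t$, so replacing $\mathcal{R}_t$ by $y_t$ leaves the regret unchanged.

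\subsection{Near Ties}

Let $\gap_t(w)$ be the second smallest value of $\CV_t^{\,w}$ minus the smallest. Noise enters our upper bounds only by making small gaps rare.

\begin{description}
    \item[Assumption 3 (Few Near Ties).] There is $\kappa\geq1$ such that for all $w\in\Wdec$ and $r>0$,
    \[
    \sum_{t=2}^T P\bigl(\gap_t(w)\leq r\|w\|_2\bigr)\leq\kappa\, r\,T.
    \]
\end{description}

\begin{lemma}[Noise separates the scores]\label{lem:ties}
\textup{(a)} Suppose that, given some $\sigma$-field, the vectors $y_1,\ldots,y_T$ are independent and each difference $y_t(\lambda)-y_t(\lambda')$, $\lambda\neq\lambda'$, has a density bounded by $1/\sigma$. Then Assumption~3 holds with $\kappa=3J^2/\sigma$.

\textup{(b)} Suppose only that each such difference has a density bounded by $1/\sigma$ given the data before period $t$. Then it holds with $\kappa=J^2\sqrt{T}/\sigma$.
\end{lemma}

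\begin{proof}
Let $\|w\|_2=1$. Since $w$ is nonincreasing, $\sum_{k<t}w_k^2\geq(t-1)/T$. We use the following fact \citep[Theorem~1.2]{rudelson2015}:
\begin{equation}\label{eq:density}
\text{if independent $X_k$ have densities at most $D$, then $\textstyle\sum_k c_kX_k$ has density at most $\sqrt2D/\|c\|_2$.}
\end{equation}
In (a), the difference of two weighted scores at time $t$ therefore lies in $[-r,r]$ with probability at most $2\sqrt2\,r\sigma^{-1}\sqrt{T/(t-1)}$. Sum over $t$ and over the at most $J^2/2$ pairs. In (b), condition on the data before period $t-1$. The difference then has density at most $1/(\sigma w_1)\leq\sqrt T/\sigma$, and we sum in the same way.
\end{proof}

\begin{remark}[When Lemma~\ref{lem:ties} applies]\label{rem:ties}
Suppose that, given the fits, the loss difference of two models on one observation has density at most $D$. If validation observations are never used for fitting, condition on all the training data. By \eqref{eq:density}, part (a) holds with $1/\sigma=D\sqrt{2B}$. If they are reused in later fits, part (b) holds with the same $\sigma$.

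Part (a) can also be enforced by jitter, with reuse and with discrete losses. Replace each score by $(y_t(\lambda)+\sigma V_{t,\lambda})/(1+\sigma)$, where $\sigma\leq1$ and the $V_{t,\lambda}$ are independent and uniform on $[0,1]$, and condition on all the data. This gives $\kappa=6J^2/\sigma$ and at most doubles our upper bounds. The benchmark then uses the jittered scores too.
\end{remark}

\section{Layered Backtesting}\label{sec:rule}

The rule is built from the exponential weights algorithm, which we call Hedge. Given $n$ experts with losses in $[0,1]$, Hedge in its $i$th round gives each expert probability proportional to $\exp(-\sqrt{8\log(n)/i}\cdot\text{total past loss})$. For every loss sequence and every $i$, its mean loss over the first $i$ rounds totals at most
\begin{equation}\label{eq:hedge}
2\sqrt{i\log n}
\end{equation}
more than the loss of any one expert \citep[Theorem~2.3]{cbl2006}.

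The candidates are staircases. Let $\mathcal{S}_m\subset\Wdec$ be the set of nonzero sums $\sum_{i=1}^m c_i\one_{n_i}$ in which each $c_i\in[0,1]$ is a multiple of $T^{-3}$. Put
\[
\Gamma=\log(2TJ),\qquad r_m=700\,\sqrt{T\Gamma}\;m^{-3/2},\qquad m_j=2^j\lceil2\log_2(2T)\rceil,
\]
so that $\log|\mathcal{S}_m|\leq4m\Gamma$. Assume $T\geq16$, and let $j^\ast$ be the largest $j$ with $m_j\leq T$.

The candidates form a tree. The root is the empty sequence, and a node at level $j=0,\ldots,j^\ast$ is a sequence $(u_0,\ldots,u_j)$ with $u_i\in\mathcal{S}_{m_i}$. Its children are its extensions by one staircase. At time $t\geq2$ a node is \emph{open} if $\gap_t(u_i)\leq2r_{m_i}$ for each of its entries, so the root is always open. Each node recommends a distribution on $\Lambda$.
\begin{enumerate}
    \item A node $(u_0,\ldots,u_j)$ that is a leaf, or is not open, recommends $\lambda_t(u_j)$.
    \item Any other node mixes the recommendations of its children with its own copy of Hedge. That copy runs only in periods when the node is open, and charges each child the mean of $y_t$ under the child's recommendation.
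\end{enumerate}
The rule draws $\hat\lambda_t$ from the recommendation of the root, and chooses $\hat\lambda_1$ arbitrarily. Every later deployment thus uses ordinary weighted cross-validation, with a staircase chosen by its record at earlier deployments. A finer staircase is consulted only when the coarser ones are nearly tied.

\section{Main Results}\label{sec:results}

\subsection{Matching All Decaying Weights}

The first step is that a short staircase reproduces any decaying weights on any given record.

\begin{lemma}[Staircases]\label{lem:stair}
Fix scores $y_1,\ldots,y_T\in[0,1]^\Lambda$, weights $w\in\Wdec$ with $\|w\|_2=1$, and an integer $m$ with $2\log_2(2T)\leq m\leq T$. There is $u\in\mathcal{S}_m$ such that
\[
\max_{t,\lambda}\,\bigl|\CV_t^{\,u}(\lambda)-\CV_t^{\,w}(\lambda)\bigr|\leq r_m.
\]
\end{lemma}

The proof is in Appendix~\ref{app:stair}. The noise in a weighted score is of constant order when $\|w\|_2=1$, and $r_m$ falls to that level once $m$ is of order $(T\Gamma)^{1/3}$. The staircase depends on all the scores, including future ones. This does no harm, because Hedge competes with every expert on every sequence.

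\begin{theorem}[Upper Bound on Regret]\label{thm:upper}
Let Assumptions 1--3 hold. There is a universal constant $C$ such that layered backtesting satisfies
\begin{equation}\label{eq:upper}
\boxed{\;\Reg_T(\Wdec)\;\leq\;C\,\kappa^{1/3}\,\bigl(T\log(2TJ)\bigr)^{2/3}.\;}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Follow the branch of the tree whose staircases approximate $w$. In each period, the first node on this branch that is not open selects what $w$ selects. A node with $m$ steps is open in a fraction of periods of order $\kappa r_m$, and its children have description length of order $m\Gamma$. By \eqref{eq:hedge} it costs order $\sqrt{Tm\Gamma\min(1,\kappa r_m)}$. These costs fall geometrically on both sides of the level at which $\kappa r_m$ is about one. Appendix~\ref{app:upper} has the details.
\end{proof}

With held-out validation data as in Remark~\ref{rem:ties}, and with $J$ and $D$ fixed, the risk per deployment is at most that of the best decaying weights plus $O(B^{1/6}T^{-1/3}\log^{2/3}T)$. No drift term and no complexity term for the fitted models appears. One rule therefore keeps up with recent folds when changes persist and with equal weights when they do not. If validation data is reused and no jitter is added, Lemma~\ref{lem:ties}(b) still gives sublinear regret, of order $T^{5/6}\log^{2/3}T$.

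\subsection{The Exponent Is Sharp}\label{sec:lower}

All our lower bounds use one \emph{location model}. There are no features, and $Y=\mu_t+U$, where $|\mu_t|\leq1/2$ and $U$ has density $2\cos^2(\pi u)$ on $[-1/2,1/2]$. The two configurations predict the constants $\lambda=\pm1$, with loss $(1-\lambda Y)/2$. Assumptions 1--3 hold with $\kappa=O(\sqrt B)$. We call a path \emph{$(L,\alpha)$-H\"older} if $d_{\mathrm{TV}}(P_t,P_{t'})\leq L|t-t'|^\alpha$ for all $t,t'$, which is the drift condition of \citet{baranovski2026}.

\begin{theorem}[Lower Bound on Regret]\label{thm:lower}
For every $B\geq1$, $L>0$, and $\alpha\in(0,1]$ there are $c>0$ and $T_0$ with the following property. For every $T\geq T_0$ and every rule, the location model has an $(L,\alpha)$-H\"older path on which
\begin{equation}\label{eq:lower}
\boxed{\;\Reg_T(\Wdec)\;\geq\;c\,T^{2/3}.\;}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
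The record ends with $d\asymp T^{1/3}$ test blocks. In each, a random configuration is better by a margin of order $T^{-1/3}$, too small for any rule to detect reliably. Earlier, the record carries a fixed pattern of large swings. The benchmark weights are a sum of long windows whose far ends slide across this pattern during the tests. Which windows are included encodes the winners, and the pattern plays them back just above the noise.

The difficulty is that any rule can follow the large swings, while long windows cannot, and this would hand the rule an advantage of order $T$. We add to the benchmark a short window of length $d$. It follows the swings at a total cost of order $d^2$, and its noise does not drown the playback. The proof is in Appendices~\ref{app:tools} and~\ref{app:lower}.
\end{proof}

Theorem~\ref{thm:lower} covers every rule, including those that use the raw observations and do not weight folds at all. With Theorem~\ref{thm:upper}, it determines the minimax regret at any fixed batch size up to the factor $\log^{2/3}T$.

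\subsection{Other Classes and Exact Scores}

\begin{theorem}[The Roles of Decay and Noise]\label{thm:classes}
Under Assumptions 1--3, Hedge on a grid of decay rates has $\Reg_T(\Wgeo)\leq2+2\sqrt{T\log(\kappa T^3+2)}$. Conversely, each of the following holds with the quantifiers of Theorem~\ref{thm:lower}.
\begin{enumerate}
    \item[\textup{(a)}] $\Reg_T(\Wgeo)\geq c\sqrt T$.
    \item[\textup{(b)}] $\Reg_T(\Wall)\geq cT$.
    \item[\textup{(c)}] If the scores are exact, so that $y_t=\mathcal{R}_t$, then $\Reg_T(\Wgeo)\geq cT$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:classes}. Part (c) explains why the upper bounds grow with the batch size. Noise keeps the benchmark from exploiting fine details of its weights. With exact scores, the digits of a single decay rate can store a constant fraction of the future.

\subsection{Computation}

The tree of Section~\ref{sec:rule} has exponential size. The last theorem shows what is lost in polynomial time. A \emph{majority} is a function $z\mapsto\sign\langle v,z\rangle$ on $\{\pm1\}^N$, where $v\in\{0,1\}^N$ has an odd number of ones. An \emph{agnostic learner} for majorities receives i.i.d.\ labeled examples from an arbitrary distribution. It predicts the label of a new example with error probability at most $\epsilon$ above that of the best majority.

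\begin{theorem}[Polynomial-Time Rules]\label{thm:compute}
\textup{(a)} Fix $J$ and $\kappa$. Under Assumptions 1--3, a rule that runs in time polynomial in $T$ has $\Reg_T(\Wdec)=O(T/\log^{1/7}T)$.

\textup{(b)} Fix $B$, $L$, $\alpha$, and $\zeta>0$. Suppose a polynomial-time rule has $\Reg_T(\Wdec)\leq T^{1-\zeta}$ for all large $T$ on every $(L,\alpha)$-H\"older path of the location model. Then majorities have an agnostic learner that runs in time polynomial in $N$ and $1/\epsilon$.
\end{theorem}

\begin{proof}[Proof sketch]
For (a), the old folds contribute a slowly moving offset to the scores. We track this offset directly and learn only the weights on the newest folds. For (b), the construction of Theorem~\ref{thm:lower} lets decaying weights compute any majority of a pattern written into the record. Both parts are proved in Appendix~\ref{app:compute}.
\end{proof}

Every conjunction is a majority of literals and constants. So the learner in (b) would learn DNF formulas in polynomial time \citep{kearns1994}, which is impossible if local pseudorandom generators with polynomial stretch exist \citep{daniely2021}. This gives a reason to tune a single decay rate in practice. The larger class can be matched at a polynomial rate, but under that assumption it cannot be matched so in polynomial time.

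\section{Future Work}\label{sec:future}

\paragraph{Logarithms and batch size.}
Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor $\log^{2/3}T$ and do not determine the dependence on $B$ or $J$. Their constants are too large to be informative on records of a few hundred periods.

\paragraph{Reused validation data.}
A later fit can cancel the noise in an earlier score. With no held-out data and no jitter, we only place the exponent between $2/3$ and $5/6$.

\paragraph{Intermediate shapes.}
Convex decaying weights lie between $\Wgeo$ and $\Wdec$, so their exponent lies between $1/2$ and $2/3$. Our lower bound uses the sharp ends of windows and does not apply to them.

\clearpage
\appendix

\section{Notation Summary}\label{app:notation}

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}cl@{}}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$T,\;J,\;B$ & Numbers of deployments, configurations, and validation points per period\\
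$\mathcal{R}_t(\lambda),\;y_t(\lambda)$ & Deployment risk and fold score in period $t$\\
$w_k,\;\one_n$ & Weight on age $k$, and the window of length $n$\\
$\CV_t^{\,w},\;\lambda_t(w),\;\gap_t(w)$ & Weighted score, its minimizer, and the lead of the minimizer\\
$\kappa,\;\Gamma$ & Constant of Assumption~3, and $\log(2TJ)$\\
$\mathcal{S}_m,\;r_m$ & Staircases with $m$ steps, and their accuracy\\
$\mu_t,\;\mu_t^w$ & Mean in the location model, and $\sum_{k<t}w_k\mu_{t-k}$\\
$\tau,\;a,\;\theta$ & Standard deviation of a batch mean, bound on $|\mu_t|$, and $a/\tau$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Lemma~\ref{lem:stair}}\label{app:stair}

\begin{proof}
Put $w_{T+1}=0$ and $v_n=w_n-w_{n+1}\geq0$, so that $w=\sum_nv_n\one_n$. For a set $I$ of ages write $v(I)=\sum_{n\in I}v_n$. Let $\delta=676\sqrt T/m^2$.

\emph{Cells.} Split each dyadic range $[2^i,2^{i+1})\cap[1,T]$ into intervals, called cells, from left to right. Extend each cell $I$ for as long as
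\[
v(I)\,(\max I-\min I)\leq\delta.
\]
The union $I$ of two consecutive cells in a range then has $v(I)|I|>\delta$. The range has at most $2^i$ ages, and its mass under $v$ is at most $w_{2^i}\leq2^{-i/2}$, because $w$ is a nonincreasing unit vector. If it has $c_i$ cells, the Cauchy--Schwarz inequality over $\lfloor c_i/2\rfloor$ disjoint pairs of consecutive cells gives $\lfloor c_i/2\rfloor\sqrt\delta\leq2^{i/4}$. The total number of cells is therefore at most
\[
\sum_{0\leq i\leq\log_2T}\Bigl(\frac{2\cdot2^{i/4}}{\sqrt\delta}+1\Bigr)
\leq\frac{13\,T^{1/4}}{\sqrt\delta}+\log_2(2T)\leq m.
\]

\emph{Sampling.} Independently for each cell with $v(I)>0$, draw $n_I\in I$ with probabilities $v_n/v(I)$, and let $u'=\sum_Iv(I)\one_{n_I}$. Then $\E u'=w$. Fix $t$ and $\lambda$. The score of the window $\one_n$ changes by at most one when $n$ changes by one. So $\CV_t^{\,u'}(\lambda)$ is a sum of at most $m$ independent terms, each with range at most $\delta$, and its mean is $\CV_t^{\,w}(\lambda)$. By Hoeffding's inequality it deviates from this mean by more than $\delta\sqrt{m\Gamma}$ with probability at most $2e^{-2\Gamma}<1/(TJ)$. Some draw therefore has error at most $\delta\sqrt{m\Gamma}=676\sqrt{T\Gamma}\,m^{-3/2}$ for all $t$ and $\lambda$.

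\emph{Rounding.} Round each coefficient $v(I)\leq1$ of that draw up to a multiple of $T^{-3}$. This gives $u\in\mathcal{S}_m$ and moves each score by at most $mT^{-2}\leq\sqrt T\,m^{-3/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} (Upper Bound)}\label{app:upper}

\begin{proof}
The regret is at most $T$, so we may assume $T\geq16$ and $\Gamma\leq\sqrt T$. Fix $w\in\Wdec$ with $\|w\|_2=1$.

\emph{One record.} Fix the scores, and for each $j\leq j^\ast$ let $u_j\in\mathcal{S}_{m_j}$ be given by Lemma~\ref{lem:stair}. Let $q_{j,t}$ be the recommendation of the node $(u_0,\ldots,u_j)$, and let $O_j$ be the set of periods $t\geq2$ in which it is open. The index $j=-1$ denotes the root. Set
\[
D_j=\sum_{t\in O_j}\bigl(\langle q_{j,t},y_t\rangle-y_t(\lambda_t(w))\bigr).
\]
Let $0\leq j\leq j^\ast$. If $t\in O_{j-1}\setminus O_j$, then $\gap_t(u_j)>2r_{m_j}$. The scores of $u_j$ and $w$ differ by at most $r_{m_j}$, so they have the same minimizer, and $q_{j,t}$ is the point mass at $\lambda_t(w)$. Applying \eqref{eq:hedge} to the parent node, with this child as the expert, gives
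\[
D_{j-1}\leq4\sqrt{|O_{j-1}|\,m_j\Gamma}+D_j.
\]
If $t\in O_j$, then $\gap_t(w)\leq4r_{m_j}$. Let $N_j$ count the periods $t\geq2$ with $\gap_t(w)\leq4r_{m_j}$, so that $|O_j|\leq N_j$. Since $D_{j^\ast}\leq N_{j^\ast}$ and $m_{j+1}=2m_j$,
\begin{equation}\label{eq:pathwise}
D_{-1}\leq4\sqrt{Tm_0\Gamma}+\sum_{j=0}^{j^\ast-1}4\sqrt{2N_jm_j\Gamma}+N_{j^\ast}.
\end{equation}
Neither side of \eqref{eq:pathwise} depends on the choice of the $u_j$.

\emph{Expectation.} Let $\bar m=(2800\,\kappa\sqrt{T\Gamma})^{2/3}$. Assumption~3 gives $\E N_j\leq T\min\{1,(\bar m/m_j)^{3/2}\}$. By Jensen's inequality and two geometric series,
\[
\sum_j\E\sqrt{N_jm_j}
\leq\sqrt{T\bar m}\,\sum_j\min\bigl\{(m_j/\bar m)^{1/2},\,(\bar m/m_j)^{1/4}\bigr\}
\leq10\sqrt{T\bar m}.
\]
Since $m_{j^\ast}>T/2$, we also have $\E N_{j^\ast}\leq T\sqrt{\bar m/m_{j^\ast}}\leq\sqrt{2T\bar m}$. The expected risk of the rule exceeds that of $w$ by at most $1+\E D_{-1}$, which is $O(\Gamma\sqrt T+\sqrt{T\Gamma\bar m})$. The first term is at most $(T\Gamma)^{2/3}$ because $\Gamma\leq\sqrt T$, and the second is a constant times $\kappa^{1/3}(T\Gamma)^{2/3}$.
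\end{proof}

\section{Tools for the Location Model}\label{app:tools}

The batch mean of period $t$ is $\mu_t+\xi_t$. The $\xi_t$ are i.i.d.\ and symmetric, lie in $[-1/2,1/2]$, and have a bounded density. Their standard deviation $\tau$ satisfies $\tau\sqrt B\leq1/2$. Weighted cross-validation selects
\[
\lambda_t(w)=\sign\Bigl(\mu_t^w+\sum_{k<t}w_k\xi_{t-k}\Bigr),\qquad\mu_t^w=\sum_{k<t}w_k\mu_{t-k}.
\]
Call $\lambda\mu_t$ the \emph{gain} from selecting $\lambda$ in period $t$. Since $\mathcal{R}_t(\lambda)=(1-\lambda\mu_t)/2$, a difference in total risk is half the difference in total gain.

Let $f$ be the density of $U$. We have $\int|f'|=4$, so $d_{\mathrm{TV}}(P_t,P_{t'})\leq2|\mu_t-\mu_{t'}|$. Throughout we fix
\[
a=\min\{L/4,\;\tau/20\},\qquad\theta=a/\tau\leq1/20.
\]
Every path with $|\mu_t|\leq a$ is $(L,\alpha)$-H\"older, and stays so if $\mu$ is interpolated linearly to real times.

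We also have $\int((\sqrt f)')^2=\pi^2$. A shift by $x$ thus moves $\sqrt f$ by at most $\pi|x|$ in $L^2$. This Hellinger distance bounds total variation, and its square is subadditive over independent observations. Hence
\begin{equation}\label{eq:tv}
\text{shifting $i$ observations by $x$ moves their joint law by at most $\pi|x|\sqrt i$ in total variation.}
\end{equation}

\begin{lemma}[Linear response]\label{lem:linear}
Let $w$ vanish on ages $k\geq t$, and put $\nu=\tau\|w\|_2$ and $x=\mu_t^w/\nu$. Then
\[
\bigl|\E\lambda_t(w)-\sqrt{2/\pi}\;x\bigr|\leq x^2/4+\|w\|_\infty/\nu.
\]
\end{lemma}

\begin{proof}
We have $\sum_k\E|w_k\xi_{t-k}|^3\leq\|w\|_\infty\nu^2/2$. The Berry--Esseen inequality for independent summands, which holds with constant one, gives $|\E\lambda_t(w)-(2\Phi(x)-1)|\leq\|w\|_\infty/\nu$. Now expand $\Phi$ at zero and use $|\Phi''|\leq1/4$.
\end{proof}

\begin{lemma}[Storing signs]\label{lem:store}
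Let $N\leq d/2$ be a power of two, and let $\varepsilon$ be uniform on $\{\pm1\}^d$. There are fixed signs $z_1,\ldots,z_N$, and bits $v_0,\ldots,v_{d-N}\in\{0,1\}$ that depend on $\varepsilon$, with the following property. Put $z_i=0$ for other $i$, and $g_b=\sum_jv_jz_{b-j}$. Then for every $\varepsilon$,
\[
\sum_{b=1}^d\varepsilon_bg_b\geq0
\quad\text{and}\quad
\sum_{b=1}^dg_b^2\leq2Nd,
\qquad\text{while}\qquad
\E\sum_{b=1}^d\varepsilon_bg_b\geq\frac{d\sqrt N}{6}.
\]
\end{lemma}

\begin{proof}
Take the Rudin--Shapiro signs, for which $|\sum_iz_i\omega^i|^2\leq2N$ whenever $|\omega|=1$ \citep{rudin1959}. By Parseval's identity, $\sum_bg_b^2\leq2N\sum_jv_j^2\leq2Nd$ for any bits $v$. Let $c_j=\sum_{i=1}^Nz_i\varepsilon_{i+j}$, and set $v_j=1$ exactly when $c_j>0$. Then $\sum_b\varepsilon_bg_b=\sum_j\max(c_j,0)$. There are at least $d/2$ terms, and by Khintchine's inequality each has mean $\E|c_j|/2\geq\sqrt{N/8}$.
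\end{proof}

Fix an integer $H$. A \emph{block} is a run of $2H$ periods. The \emph{phase} $\varphi\in\{0,\ldots,2H-1\}$ of a period is the number of earlier periods in its block. The \emph{inscription} of $z\in\{\pm1\}^N$ consists of $N$ consecutive blocks. In the $i$th, $\mu_t=-az_i$ on the first half and $\mu_t=az_i$ on the second. The means in that block sum to zero, and the first $\varphi$ of them sum to
\begin{equation}\label{eq:tent}
-az_i\Delta(\varphi),\qquad\text{where }\Delta(\varphi)=\min(\varphi,\,2H-\varphi).
\end{equation}

\begin{lemma}[Following an inscription]\label{lem:follow}
Let $n\leq H$ and $w=\one_n+u$, where $u\geq0$ is nonincreasing, $u_1\leq n/(4H)$, and $\|w\|_2^2\leq4n$. Suppose that during an inscription, every period before the inscription that receives positive weight has mean zero. Then on the inscription, the expected gain of any rule exceeds that of $w$ by at most $4aN(n+He^{-a^2n/8})$.
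\end{lemma}

\begin{proof}
By \eqref{eq:tent}, the means in any window within the support of $w$ sum to at most $2aH$ in absolute value. The vector $u$ is a combination of such windows with nonnegative coefficients that sum to $u_1$, so $|\mu_t^u|\leq an/2$. Unless $t$ is one of the first $n$ periods of a half block, the window $\one_n$ contributes $n\mu_t$ to $\mu_t^w$, and so $\sign(\mu_t)\,\mu_t^w\geq an/2$. By Hoeffding's inequality, $\lambda_t(w)$ then differs from $\sign(\mu_t)$ with probability at most $e^{-a^2n/8}$. There are $2Nn$ exceptional periods among $2NH$, and each wrong selection gains $2a$ less than the right one.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}

\begin{proof}
Put $\eta=\theta/5000$ and $K=\lceil(1000/\eta)^2\rceil$. Let $d$ be the largest power of two with $6Kd^3\leq T$, and set
\[
H=Kd^2,\qquad N=d/2,\qquad\beta=\eta\tau/\sqrt H\leq a.
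\]
Take $\varepsilon$, $z$, $v$, and $g$ from Lemma~\ref{lem:store}. Expectations below include the draw of $\varepsilon$.

\emph{The path and the weights.} Divide the first $6Hd$ periods into $3d$ blocks. Blocks $d+1,\ldots,d+N$ carry the inscription of $z$. For $b=1,\ldots,d$, block $2d+b$ is a test block with $\mu_t=\beta\varepsilon_b$. All other means are zero. The benchmark is
\[
w=\one_d+u,\qquad u=\frac1{4H}\sum_{j=0}^{d-N}v_j\,\one_{2H(d+j)},
\]
which lies in $\Wdec$. The entries of $u$ are at most $d/(4H)$ and vanish beyond age $3Hd$, so $\|u\|_2^2\leq d$. Hence $\|w\|_\infty\leq2$, and $\nu=\tau\|w\|_2$ lies between $\tau\sqrt d$ and $2\tau\sqrt d$.

\emph{The inscription.} By Lemma~\ref{lem:follow} with $n=d$, the advantage of the rule on the inscription is at most $2ad(d+He^{-a^2d/8})$. This is at most $3ad^2$ for large $d$.

\emph{The rule on the tests.} Let $t$ lie in test block $b$, and condition on the signs other than $\varepsilon_b$. Changing $\varepsilon_b$ shifts at most $2HB$ earlier observations by $2\beta$. By \eqref{eq:tv},
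\begin{equation}\label{eq:rule}
\E[\varepsilon_b\hat\lambda_t]\leq2\pi\beta\sqrt{2HB}\leq5\eta.
\end{equation}

\emph{The benchmark on the tests.} Let $t$ have phase $\varphi$ in test block $b$, and write $S_t=\sum_{t'<t}\mu_{t'}$. Since $t>4Hd$, Lemma~\ref{lem:linear} applies. The period $t-2H(d+j)$ has phase $\varphi$ in block $d+b-j$, which precedes the tests. By \eqref{eq:tent}, the means in the window of length $2H(d+j)$ sum to $S_t+az_{b-j}\Delta(\varphi)$. Therefore
\[
\frac{\mu_t^w}{\nu}=x_t+e_t,\qquad
x_t=\frac{a\,\Delta(\varphi)\,g_b}{4H\nu},\qquad
|e_t|\leq\frac1{\tau\sqrt d}\Bigl(\beta d+\frac{d\,|S_t|}{4H}\Bigr).
\]
The inscription sums to zero, so $\E S_t^2\leq d(2H\beta)^2$, and $(\E e_t^2)^{1/2}\leq2\beta d/\tau\leq2\eta$.

Write $\operatorname{avg}$ for the average over the $2Hd$ test periods. We have $\sum_\varphi\Delta(\varphi)=H^2$ and $\Delta\leq H$. The sum $\sum_b\varepsilon_bg_b$ is nonnegative, so we may replace $\nu$ by its upper bound in the first line below, and by its lower bound in the second. Lemma~\ref{lem:store} gives
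\begin{align*}
\E\operatorname{avg}(\varepsilon_bx_t)
&=\E\Bigl[\frac{a}{8d\nu}\sum_b\varepsilon_bg_b\Bigr]
\geq\frac{a}{16\,\tau d^{3/2}}\cdot\frac{d\sqrt{d/2}}6\geq\frac{\theta}{136},\\
\operatorname{avg}(x_t^2)&\leq\frac{a^2}{16\,\tau^2d}\cdot\frac1d\sum_bg_b^2\leq\frac{\theta^2}{16}.
\end{align*}
Apply Lemma~\ref{lem:linear} given $\varepsilon$, and use $(x_t+e_t)^2/4\leq x_t^2/2+e_t^2/2$:
\begin{equation}\label{eq:bench}
\E\operatorname{avg}\bigl(\varepsilon_b\lambda_t(w)\bigr)
\geq\sqrt{\frac2\pi}\Bigl(\frac\theta{136}-2\eta\Bigr)-\frac{\theta^2}{32}-2\eta^2-\frac2{\tau\sqrt d}
\geq\frac\theta{250}-3\eta-\frac2{\tau\sqrt d}.
\end{equation}
The last step uses $\theta\leq1/20$.

\emph{Sum.} For large $d$, the right side of \eqref{eq:bench} exceeds that of \eqref{eq:rule} by at least $\theta/500$. The advantage of the benchmark on the tests is then at least
\[
2Hd\cdot\beta\cdot\frac\theta{500}=\frac{\eta\sqrt K}{250}\,ad^2\geq4ad^2.
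\]
Over the whole record it is at least $ad^2$, on average over $\varepsilon$. Some value of $\varepsilon$ therefore fixes a path, and weights in $\Wdec$, with regret at least $ad^2/2$. Finally, $d>(T/(48K))^{1/3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:classes} (Other Classes)}\label{app:classes}

\begin{proof}
\emph{Upper bound.} Run Hedge on the geometric weights whose ratio is a multiple of $1/\lceil\kappa T^3\rceil$. For $w\in\Wgeo$, rounding the ratio to this grid moves each score by at most $(\kappa T^3)^{-1}\sum_{k\leq T}(k-1)\leq1/(2\kappa T)$. The selection can change only if $\gap_t(w)\leq1/(\kappa T)$. Since $\|w\|_2\geq1$, Assumption~3 bounds the expected number of such periods $t\geq2$ by one. Add the first period and \eqref{eq:hedge}.

Each lower bound draws the path at random. A bound on the average regret then holds for some path.

\emph{(a).} Let $\mu_t=a\varepsilon_t$ with independent uniform signs. Every rule has expected gain zero. For $\rho\in\{0,1\}$, let $h_t^\rho$ be the mean selection of the geometric weights with ratio $\rho$ given the signs, and let $G_\rho=a\sum_t\varepsilon_th_t^\rho$. The variable $h_t^\rho$ depends only on earlier signs, so $\E G_\rho=0$.

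For $t\geq2$ we have $h_t^0=\psi\varepsilon_{t-1}$, where $\psi=P(|\xi_1|<a)>0$. By \eqref{eq:density}, changing $\varepsilon_{t-1}$ moves $h_t^1$ by $O(t^{-1/2})$, so $\E(h_t^0-h_t^1)^2\geq\psi^2-O(t^{-1/2})$. Thus $G=G_0-G_1$ is a sum of bounded martingale differences with $\E G^2=\Omega(T)$, and Azuma's inequality gives $\E G^4=O(T^2)$. By H\"older's inequality,
\[
2\,\E\max(G_0,G_1)=\E|G|\geq(\E G^2)^{3/2}/(\E G^4)^{1/2}=\Omega(\sqrt T).
\]

\emph{(b).} Let $d=\lfloor T/4\rfloor$, and let $N$ be the power of two in $(\delta d/2,\delta d]$, for a constant $\delta\leq1/2$ chosen below. Take $\varepsilon$, $z$, $v$, and $g$ from Lemma~\ref{lem:store}. Set $\mu_{2d+i}=az_i$ for $1\leq i\leq N$ and $\mu_{3d+b}=a\varepsilon_b$ for $1\leq b\leq d$, with all other means zero. Every rule has expected gain at most $aN$.

Set $w_{d+j}=v_j$ for $0\leq j\leq d-N$ and $w_k=1$ for $2d\leq k<3d$, with all other weights zero. Then $d\leq\|w\|_2^2\leq2d$ and $\mu_{3d+b}^w=ag_b$. By Lemmas~\ref{lem:linear} and~\ref{lem:store}, the expected gain of $w$ is at least
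\[
-aN+a\Bigl(\frac{\theta\sqrt{dN}}{11}-\frac{\theta^2N}2-\frac{\sqrt d}\tau\Bigr).
\]
Here $\sqrt{dN}\geq d\sqrt{\delta/2}$ and $N\leq\delta d$. If $\delta$ is small enough in terms of $\theta$, this exceeds $aN$ by $\Omega(d)$.

\emph{(c).} With exact scores, the ratio $\rho$ selects the sign of $p_t(\rho)=\sum_{k<t}\rho^{k-1}\mu_{t-k}$, and $p_{t+1}(\rho)=\mu_t+\rho\,p_t(\rho)$. For odd $t$ let $\mu_t=a\varepsilon_t$, with independent uniform signs. We maintain a nonempty open interval $I$, initially $(0,1/5)$.

For even $t$, the polynomial $\rho\,p_t(\rho)$ is not constant, since $\mu_1\neq0$. Choose $\rho_0\in I$ at which its derivative is nonzero, and set $\mu_t=-\rho_0\,p_t(\rho_0)$. Then $|\mu_t|\leq a/4$, and $p_{t+1}$ changes sign at $\rho_0$. Once $\varepsilon_{t+1}$ is drawn, shrink $I$ to an open subinterval on which $p_{t+1}$ has sign $\varepsilon_{t+1}$.

Any ratio in the final interval gains $a$ in each odd period after the first, and at least $-a/4$ in each even period. A rule has expected gain zero in odd periods and at most $a/4$ in even periods. The difference is at least $aT/4-2a$.
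\end{proof}

\section{Proof of Theorem~\ref{thm:compute} (Computation)}\label{app:compute}

\begin{proof}[Proof of \textup{(a)}]
Let $T$ be large, put $n=\lfloor\log T/\log\log T\rfloor$, and cut time into epochs of length $p=\lceil n^{1/3}\rceil$. A \emph{head} is a vector $u\in[0,1]^n$ of multiples of $n^{-2}$, used as weights on ages $1,\ldots,n$. An \emph{offset} is a vector $o\in[0,n+1]^\Lambda$ of multiples of $1/n$. The pair $(u,o)$ selects the minimizer of $\CV_t^{\,u}+o$. For each head, run Hedge over the offsets, restarting it in every epoch. Combine the heads with one more copy of Hedge. There are $(n^2+1)^n=T^{O(1)}$ heads and at most $(2n)^{2J}$ offsets, so the running time is polynomial.

Fix $w\in\Wdec$, scaled so that $\sum_{k\leq n}w_k^2=1$. Then $w_{n+1}\leq n^{-1/2}$ and $\|w\|_2\geq1$. With $y_t=0$ for $t\leq0$, let $A_t=\sum_{k>n}w_ky_{t-k}$. Each coordinate of
\[
A_{t+1}-A_t=w_{n+1}y_{t-n}-\sum_{k>n}(w_k-w_{k+1})\,y_{t-k}
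\]
is at most $w_{n+1}$ in absolute value.

Round $(w_1,\ldots,w_n)$ down to a head $u$. For the epoch that starts at $t_0$, subtract from $A_{t_0}$ its smallest coordinate, round down to multiples of $1/n$, and clip at $n+1$ to get an offset $o$. Clipping does not change the selection, since head scores lie in $[0,n]$ and some coordinate of $o$ is zero. Before clipping, and up to a common constant, the scores of $(u,o)$ are within $2/n+p/\sqrt n\leq4n^{-1/6}$ of those of $w$ throughout the epoch. By Assumption~3, these pairs disagree with $w$ in at most $1+8\kappa Tn^{-1/6}$ periods in expectation. Adding \eqref{eq:hedge} for both layers gives regret
\[
O\Bigl(\bigl(\kappa+\sqrt{J\log n}\bigr)\,Tn^{-1/6}+\sqrt{Tn\log n}\Bigr)=O\bigl(T/\log^{1/7}T\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Let $Q\geq N$ be a large integer, and set
\[
n=Q^8,\qquad H=Q^{24},\qquad\beta=Q^{-13},\qquad M=\lceil Q^{15/\zeta}\rceil.
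\]
Constants in $O(\cdot)$ depend only on $a$ and $B$. The \emph{episode} of an example $(z,\varepsilon)\in\{\pm1\}^N\times\{\pm1\}$ consists of $N$ blocks with mean zero, the inscription of $z$, and one test block with mean $\beta\varepsilon$. Join the episodes of $M$ i.i.d.\ examples into a path of length $T=2H(2N+1)M$.

\emph{Weights compute majorities.} For a majority $v$, let
\[
w=\one_n+\frac n{4HN}\sum_{i=1}^Nv_i\,\one_{2H(N+1-i)}.
\]
The second term has entries at most $n/(4H)$, vanishes beyond age $2HN$, and has squared norm at most $n$. So Lemma~\ref{lem:follow} applies, and the advantage of the rule on each inscription is $O(Q^9)$.

At phase $\varphi$ of a test block, \eqref{eq:tent} gives
\[
\Bigl|\mu_t^w-\frac{an\,\Delta(\varphi)}{4HN}\,\langle v,z\rangle\Bigr|\leq2\beta n\leq1.
\]
For all but a fraction $O(1/Q)$ of the phases, $\Delta(\varphi)\geq H/Q$. The main term then has absolute value at least $aQ^6/4$, because $\langle v,z\rangle$ is an odd integer. The noise has standard deviation at most $2\tau\sqrt n\leq Q^4$. By Chebyshev's inequality, $w$ then selects $\sign\langle v,z\rangle$ with probability $1-O(1/Q)$. Its expected gain on a test block is therefore at least
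\[
2H\beta\bigl(\E[\varepsilon\sign\langle v,z\rangle]-O(1/Q)\bigr),\qquad\text{where }2H\beta=2Q^{11}.
\]

\emph{The learner.} Choose an episode uniformly at random, and a period $t$ uniformly in its test block. Let $\varepsilon$ be the label of that episode. Apply the regret bound given the examples, average over the examples, and divide the gains by $2H\beta M$:
\[
\E[\varepsilon\hat\lambda_t]\geq\E[\varepsilon\sign\langle v,z\rangle]-O(1/Q)-\frac{2(2N+1)T^{-\zeta}}{\beta}.
\]
The last term is $O(1/Q)$, since $T\geq M$. By \eqref{eq:tv}, setting the means of the chosen test block to zero changes the left side by $O(\beta\sqrt{HB})=O(1/Q)$. After this change, $\hat\lambda_t$ does not use the label $\varepsilon$.

The learner simulates this modified record. It fills the earlier episodes with labeled examples, inscribes the new example in the chosen episode, and outputs $\hat\lambda_t$. The rule reads polynomially many bits of the observations, and these can be sampled in polynomial time to within $1/Q$ in total variation. The error probability is $(1-\E[\varepsilon\hat\lambda_t])/2$, which exceeds that of any majority by $O(1/Q)$. Take $Q$ of order $\max(N,1/\epsilon)$.
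\end{proof}

\end{document}
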